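# FIXED-POSTERIOR KL ENVELOPES: A SHORT PROOF BY MERGING AND SORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the envelope theorem of Anonymous (2026), which determines the least and greatest Kullback–Leibler (KL) divergence from a fixed posterior at a given range of logit error. Merging the two extreme hypotheses splits the divergence into a two-mass cost and a nonnegative remainder. That cost is an integral whose denominator is linear in the reciprocal masses. One linear inequality then selects the two least likely hypotheses and decides which of them loses mass. The same integral gives strict monotonicity and both log-cosh bounds. Every assertion of the theorem is recovered, with one derivative and no auxiliary comparison lemma.

## 1 INTRODUCTION

A bound on log-odds error can certify near-optimal KL loss only if the two quantities are compared in both directions. At a fixed posterior, the lower comparison raises three questions: where should the intermediate errors lie, which two hypotheses should carry the extreme errors, and which of those two should carry the larger one?

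Anonymous (2026, Theorem 1) answers these questions in a study of unit-weight posterior coresets, and derives an approximation guarantee for evidence selection from the answer. The proof treats them separately. It constructs a stationary point on faces of a cube, differentiates the resulting value in each mass, and compares the two orientations through an inverse hyperbolic identity. A further lemma on changes of reference distribution supplies one of the explicit bounds.

Our contribution is a simpler proof of the same theorem. The chain rule for KL settles the first question without optimization. The other two reduce to a single observation: for $0\le x\le 1$, the sum $1/P_b+x/P_a$ over distinct hypotheses is largest when $b$ is the least likely and $a$ the next least likely. The formula that gives this reduction also makes the change-of-reference lemma unnecessary. Section 2 states the theorem and compares the arguments, and Appendix A contains the complete proof.

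## 2 RESIDUAL RANGE AT A FIXED POSTERIOR

Fix a strictly positive probability vector $P$ on $[m]=\{1,\dots,m\}$, with $m\ge2$. Logarithms are natural. A *residual* is a vector $r\in\mathbb R^m$, and its *range* is $\operatorname{osc}(r)=\max_h r_h-\min_h r_h$. Subtracting $r$ from the logits of $P$ produces a distribution $Q$ and a loss

$$
Q_h=\frac{P_he^{-r_h}}{\mathbb E_Pe^{-r}},\qquad 
\mathcal J(P,r)=D_{\rm KL}(P\|Q)=\mathbb E_Pr+\log\mathbb E_Pe^{-r}. \tag{1}
$$

Adding a constant to $r$ changes neither its range nor its loss. We write $\epsilon$ for the range and reserve $e$ for the exponential. The classical upper bound that ignores $P$ is (Specht, 1960; Dong et al., 2020)

$$
F(\epsilon)=\log\frac{e^\epsilon-1}{\epsilon}-1+\frac{\epsilon}{e^\epsilon-1},\qquad F(0)=0. \tag{2}
$$

### 2.1 The envelope theorem

Denote the smallest mass of $P$ by $\beta=\beta_1$ and the second smallest, counting ties, by $\beta_2$. With $P(A)=\sum_{h\in A}P_h$, put

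$$
\begin{aligned}
\phi_v(\epsilon)&=v\epsilon+\log(1-v+ve^{-\epsilon}),\\
L_P(\epsilon)&=(\beta_1+\beta_2)\,\phi_{\beta_1/(\beta_1+\beta_2)}(\epsilon),\\
U_P(\epsilon)&=\max_{\varnothing\ne A\subsetneq[m]}\phi_{P(A)}(\epsilon).
\end{aligned} \tag{3}
$$

**Theorem 1** (KL envelopes; Anonymous, 2026). *Let $\epsilon\ge0$. The following extrema over $r\in\mathbb R^m$ are attained:*

$$
\min_{\operatorname{osc}(r)=\epsilon}\mathcal J(P,r)=L_P(\epsilon),\qquad 
\max_{\operatorname{osc}(r)=\epsilon}\mathcal J(P,r)=U_P(\epsilon). \tag{4}
$$

*They satisfy*

$$
2\beta\log\cosh(\epsilon/2)\le L_P(\epsilon)\le U_P(\epsilon)\le\min\{F(\epsilon),\,2(1-\beta)\log\cosh(\epsilon/2)\}. \tag{5}
$$

*The function $L_P$ increases strictly, and equals $(2/m)\log\cosh(\epsilon/2)$ when $P$ is uniform. Finally, $\lim_{\epsilon\to\infty}U_P(\epsilon)/L_P(\epsilon)=(1-\beta)/\beta$.*

**Idea of the proof.** For arbitrary $p,q>0$, the two-mass cost

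$$
K(p,q):=q\epsilon+(p+q)\log\frac{p+qe^{-\epsilon}}{p+q} \tag{6}
$$

has the integral form

$$
K(p,q)=\int_0^\epsilon\frac{1-e^{-t}}{1/q+e^{-t}/p}\,dt. \tag{7}
$$

Suppose $r$ has range $\epsilon>0$, with its minimum at $a$ and its maximum at $b$. Let $\bar P,\bar Q$ be the distributions obtained from $P,Q$ by merging $a$ and $b$ into one outcome. Then

$$
\mathcal J(P,r)=K(P_a,P_b)+D_{\rm KL}(\bar P\|\bar Q). \tag{8}
$$

The last term is nonnegative, and vanishes if mass moves only from $b$ to $a$. The denominator in Eq. (7) is largest, for every $t$ at once, at $(p,q)=(\beta_2,\beta_1)$. This identifies the minimum. Both log-cosh bounds follow by comparing $K$ with its diagonal values.

**Meaning of the integrand.** Moving mass $\delta$ from a hypothesis of mass $q$ to one of mass $p$ shifts their log odds by $t$ exactly when $1-\delta/q=e^{-t}(1+\delta/p)$. The solution $\delta$ is the integrand of Eq. (7). Thus the cheapest ordered pair in KL is the one that needs the least transferred mass to reach each log-odds shift.

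### 2.2 Comparison with the original argument

Table 1 lists the steps that are replaced. The vertex argument for the maximum and the linear-growth argument for the limit were already short, and we keep them.

| Step | Anonymous (2026) | Present proof |
|---|---|---|
| Reduce to two hypotheses | Construct a point on each face; check its feasibility, normalizer, and gradient; apply convexity | Identity (8) |
| Select the pair | Compute $\partial K/\partial p$ and $\partial K/\partial q$; determine their signs by a logarithmic inequality | Linear inequality (9) |
| Orient the pair | Express $K(p,q)-K(q,p)$ through $\operatorname{arctanh}$; use its convexity | The same inequality |
| Upper log-cosh bound | Prove a reference-weight lemma from concavity in $P$ and mixture decompositions | Read off from Eq. (7) |
| Bound by $F$ | Solve for the maximizing $v$ and substitute | $\log y\le y-1$ |

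Table 1: **Steps replaced.** The middle column refers to Appendices A.1, B.1, B.2, and E.1 of the original paper.

## 3 THE OPTIMIZATION GUARANTEE

In evidence selection, each candidate subset $T$ has a residual $r_T$, the sum of its omitted logit contributions. We include the original application and its deduction for completeness.

**Corollary 2** (KL certificate; Anonymous, 2026). *For a finite nonempty family of candidates, let $\epsilon_*=\min_T\operatorname{osc}(r_T)$ and $D_*=\min_T\mathcal J(P,r_T)$. Then $D_*\ge L_P(\epsilon_-)$ whenever $0\le\epsilon_-\le\epsilon_*$. Suppose a candidate has loss $d$ no larger than that of some range minimizer. If $\epsilon_*=0$, then $d=0$. Otherwise,*

$$
\frac d{D_*}\le\frac{U_P(\epsilon_*)}{L_P(\epsilon_*)}\le\frac{1-\beta}{\beta}.
$$

Indeed, Eq. (4) and monotonicity give $D_*\ge L_P(\epsilon_*)\ge L_P(\epsilon_-)$ and $d\le U_P(\epsilon_*)$. Equation (5) bounds the quotient.

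## 4 RELATED WORK

**Attribution.** Theorem 1 and the function $K$ are due to Anonymous (2026), whose proof is the only earlier one we know. That proof already computes $\partial K/\partial\epsilon$, and uses its sign to show monotonicity in $\epsilon$. Our observation is that this derivative, written in reciprocal masses, also performs every comparison between masses. The vertex argument follows the same paper; for the underlying polytope geometry, see Cohen & Fausti (2024).

The other ingredients are established. Equation (8) is an instance of the KL chain rule (Cover & Thomas, 2006), and the resulting two-point bound also follows from superadditivity of the Jensen functional (Dragomir et al., 1996). For one prescribed pair, Wang et al. (2026, Theorem 1) show that the cheapest reduction of its log odds leaves all other masses unchanged, as in our attaining example. Yu et al. (2026, Lemma 16) treat the related problem with a prescribed minimum likelihood ratio. Inequality (9) is a two-term rearrangement argument (Hardy et al., 1952). For two hypotheses, the log-cosh bounds are the Kantorovich-constant forms of Young's inequality (Zuo et al., 2011; Liao et al., 2015), which also follow from Dragomir (2006). Appendix A assumes none of these results.

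**Scope.** We claim a simpler proof, not a stronger theorem. The bounded-exchange construction showing that the factor in Corollary 2 is sharp (Anonymous, 2026, Theorem 3) and the neural transfer results are separate, and we do not revisit them.

## 5 CONCLUSION

Merging reduces the lower envelope to a cost on two masses. Writing that cost as an integral reduces the choice of masses to sorting their reciprocals, and exposes the monotonicity behind the factor $(1-\beta)/\beta$.

## A PROOF OF THE ENVELOPE THEOREM

We use three textbook inequalities: $\log y\le y-1$, nonnegativity of KL, and convexity of log-sum-exp. At $\epsilon=0$, every term of Eqs. (4) and (5) is zero, so let $\epsilon>0$.

### A.1 The two-mass integral

The right side of Eq. (6) vanishes at $\epsilon=0$, and its derivative in $\epsilon$ is

$$
q-\frac{(p+q)qe^{-\epsilon}}{p+qe^{-\epsilon}}
=\frac{pq(1-e^{-\epsilon})}{p+qe^{-\epsilon}}
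=\frac{1-e^{-\epsilon}}{1/q+e^{-\epsilon}/p}.
$$

This proves Eq. (7), which shows that $K$ increases strictly in each of $p$, $q$, and $\epsilon$. Substitution in Eq. (6) gives

$$
K(\beta_2,\beta_1)=L_P(\epsilon),\qquad K(1-v,v)=\phi_v(\epsilon),\qquad K(p,p)=2p\log\cosh(\epsilon/2).
$$

### A.2 The two extrema

**Merging.** Let $r$ have range $\epsilon$, with its minimum at $a$ and its maximum at $b\neq a$. Shift $r$ so that $\mathbb E_Pe^{-r}=1$. Then $r_h=\log(P_h/Q_h)$ and $r_b=r_a+\epsilon$, so $Q_a+Q_b=e^{-r_a}(P_a+P_be^{-\epsilon})$. Solving for $r_a$ gives

$$
P_ar_a+P_br_b=P_b\epsilon+(P_a+P_b)r_a
=K(P_a,P_b)+(P_a+P_b)\log\frac{P_a+P_b}{Q_a+Q_b}.
$$

Adding $\sum_{h\ne a,b}P_h\log(P_h/Q_h)$ to both sides proves Eq. (8). Hence $\mathcal J(P,r)\ge K(P_a,P_b)$.

**Sorting.** We have $1/P_b\le1/\beta_1$ and, since $a\ne b$, also $1/P_a+1/P_b\le1/\beta_1+1/\beta_2$. Averaging these inequalities with weights $1-e^{-t}$ and $e^{-t}$ yields

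$$
\frac1{P_b}+\frac{e^{-t}}{P_a}\le\frac1{\beta_1}+\frac{e^{-t}}{\beta_2}\qquad(t\ge0). \tag{9}
$$

By Eq. (7), $K(P_a,P_b)\ge K(\beta_2,\beta_1)=L_P(\epsilon)$.

**Attaining the minimum.** Choose distinct $a,b$ with $P_a=\beta_2$ and $P_b=\beta_1$. Form $Q$ from $P$ by moving mass $\delta\in(0,\beta_1)$ from $b$ to $a$. The residual $r=\log(P/Q)$ produces $Q$ in Eq. (1). It is negative at $a$, positive at $b$, and zero elsewhere. Its range $r_b-r_a$ runs continuously from $0$ to $\infty$ as $\delta$ runs from $0$ to $\beta_1$, so some $\delta$ gives range $\epsilon$. Since $\bar P=\bar Q$, Eq. (8) gives $\mathcal J(P,r)=L_P(\epsilon)$.

**The maximum.** After a shift, a residual of range $\epsilon$ lies in $[0,\epsilon]^m$. On this cube, the convex function $\mathcal J(P,\cdot)$ is largest at a vertex $\epsilon\mathbf 1_A$, where it equals $\phi_{P(A)}(\epsilon)$. The two constant vertices have loss zero. All other vertices have nonnegative loss and range exactly $\epsilon$. Thus the maximum is $U_P(\epsilon)$ and is attained. This proves Eq. (4), and with it $L_P\le U_P$.

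### A.3 Bounds, monotonicity, and the limit

If $A$ is nonempty and proper, both $v=P(A)$ and $1-v$ lie in $[\beta,1-\beta]$. Monotonicity of $K$ in its masses gives

$$
K(\beta,\beta)\le K(\beta_2,\beta_1),\qquad K(1-v,v)\le K(1-\beta,1-\beta).
$$

These are the two log-cosh bounds in Eq. (5). For uniform $P$, the first is an equality with $\beta=1/m$. Strict monotonicity of $L_P$ is that of $K$ in $\epsilon$.

For the bound by $F$, put $c=(1-e^{-\epsilon})/\epsilon$. Applying $\log y\le y-1$ to $y=1/c-v\epsilon=(1-v+ve^{-\epsilon})/c>0$ gives

$$
\phi_v(\epsilon)=v\epsilon+\log c+\log(1/c-v\epsilon)\le\log c+1/c-1=F(\epsilon).
$$

The last equality uses $\log c=\log\frac{e^\epsilon-1}{\epsilon}-\epsilon$ and $1/c=\epsilon+\frac{\epsilon}{e^\epsilon-1}$.

Finally, the logarithm in Eq. (6) stays bounded as $\epsilon\to\infty$, so $K(p,q)/\epsilon\to q$. Hence $L_P(\epsilon)/\epsilon\to\beta$. There are finitely many sets $A$, so $U_P(\epsilon)/\epsilon\to\max_{\varnothing\ne A\subsetneq[m]}P(A)=1-\beta$. Dividing gives the stated limit and completes the proof of Theorem 1. $\square$
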